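# How Far the Bingo Rule Can Be Improved: The Exponent $d-3/2$ for Closed-Form Projections of Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many parameters it costs to make the $m$-projection of a positive tensor available as a closed formula. Suppose that $r$ prescribed $\theta$-parameters of a $d$th-order tensor must stay free. The bingo rule of Ghalamkari and Sugiyama obtains a rational formula by freeing up to $\Theta(r^d)$ many-body parameters. We prove that the optimal worst-case number, among all hierarchical sets of free parameters, is $r^{d-3/2+o(1)}$ for every $d\ge3$ and $\Theta(r\log r)$ for matrices. The result rests on two findings. First, a rational formula exists if and only if a local chordality condition holds, and finitely many mean-field approximations then compute it. For matrices, the condition is the one that describes executions of binary search trees. Second, local chordality can force a long cascade of new interactions, which only three modes can escape at a time.

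## 1 Introduction

Approximating a non-negative tensor by a structured one usually requires iterative optimization. Legendre decomposition [1] makes the problem convex. It describes a positive tensor by its $\theta$-parameters, keeps those in a chosen *basis* free, sets the others to zero, and minimizes the Kullback–Leibler (KL) divergence from the input. The minimizer is called the $m$-projection.

Ghalamkari and Sugiyama [2] found bases for which no numerical optimization is needed. Their *bingo rule* removes whole slices of many-body parameters, which lowers the Tucker rank. Their algorithm LTR then reaches the $m$-projection by finitely many mean-field approximations. Closed formulas for further special cases were obtained in [3, 4].

The bingo rule is expensive, however. A slice can be removed only if it contains no parameter that the user wants to keep, so $r$ scattered parameters can force a full core of order $r^d$. We ask how much any other rule can save while retaining a closed formula. The answer, as a worst-case number of many-body parameters, is as follows.

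| Order | Bingo rule | Best hierarchical basis |
|---|---|---|
| $d=2$ | $\Theta(r^2)$ | $\Theta(r\log r)$ |
| $d\ge3$ | $\Theta(r^d)$ | $r^{d-3/2+o(1)}$ |

Thus the bingo rule can be improved by a factor of $r^{3/2+o(1)}$ and by no more, however large the order is. We know of no earlier improvement on $r^d$, and no earlier lower bound, for this problem.

The lower bound is our main result. To prove it, we first characterize all hierarchical bases that admit a closed formula. The characterization extends the classical theory of decomposable models [5, 6] by attaching a separate chordal graph to each entry of the tensor. Section 3.3 compares it with earlier work.

Our results have two limitations. A closed formula means a rational function, as in LTR, so formulas with radicals are not covered. We also require bases to be hierarchical, which is automatic for matrices and holds for every bingo space.

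## 2 The Proposed Completion Algorithm

We give an algorithm that enlarges a prescribed set of parameters to a basis and then computes the exact $m$-projection.

### 2.1 Problem setup and notation

Fix $d\ge2$. Implicit constants may depend on $d$. Let $\Omega=[I_1]\times\dots\times[I_d]$ with all $I_k\ge2$. For $b\in\Omega$, let $\phi_b$ be the indicator function of $\{x\in\Omega: x\ge b\}$, where the order is coordinatewise. The $\theta$- and $\eta$-parameters of a positive tensor $\mathcal Q$ are defined by
$$\log\mathcal Q=\sum_{b\in\Omega}\theta_b\phi_b,\qquad \eta_b=\langle\phi_b,\mathcal Q\rangle .$$

A *cut* of mode $k$ is a pair $(k,i)$ with $2\le i\le I_k$. It separates the points with $x_k<i$ from those with $x_k\ge i$. Let $V$ be the set of cuts. We identify an index $b$ with the set of cuts $\{(k,b_k):b_k\ge2\}$, and call it *many-body* if $|b|\ge2$.

A *basis* is a set $B\subseteq\Omega$ that contains every $b$ with $|b|\le1$. It is *hierarchical* if it is closed under taking subsets. Its *interaction graph* $G$ has vertex set $V$, and its edges are the two-element members of $B$.

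Put $L_B=\operatorname{span}\{\phi_b:b\in B\}$. The $m$-projection $\pi_B(\mathcal P)$ of a positive tensor $\mathcal P$ is the unique positive $\mathcal Q$ with
$$\log\mathcal Q\in L_B,\qquad \mathcal Q-\mathcal P\perp L_B. \tag{1}$$
The second condition is the conservation law for $\eta_b$, $b\in B$. It is standard that (1) has a unique solution, continuous in $\mathcal P$, for any linear space of functions containing the constants [5]. We call $B$ *closed-form* if every entry of $\pi_B(\mathcal P)$ is a rational function of $\mathcal P$.

For $X\subseteq\Omega$, consider the least number of many-body indices in a closed-form hierarchical basis containing $X$. Let $N_d(r)$ be its maximum over all tensor sizes and all $X$ with $|X|\le r$.

Call a cut *used* if it belongs to a member of $X$. The bingo rule frees every index made of used cuts. This bounds the Tucker rank by $(r+1,\dots,r+1)$ and gives $N_d(r)\le(r+1)^d$. It frees at least $r^d$ parameters when $X$ uses $r$ cuts in each mode.

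### 2.2 The algorithm

A *box* $R\subseteq\Omega$ is a product of ranges of consecutive indices. A cut is *inner* if it separates two points of $R$, and is a *wall* if it lies directly at an end of one of the ranges.

Connect two inner cuts if they have the same mode or are adjacent in $G$. The resulting connected components are the *components of $R$*. Different components use different modes. A component is *full* if every wall either lies in one of its modes or has a $G$-neighbor in it. We call $R$ *separating* if it has at least two full components.

**Step 1:** In each mode, arrange the used cuts in a balanced binary search tree. Each cut then has at most $h=\lceil\log_2(r+1)\rceil$ ancestors, itself included. Define $G$ as follows.

- For $d\ge3$, make two cuts in different modes among the first three adjacent if they are ancestors of two cuts in a common member of $X$. Make each used cut of a mode $k\ge4$ adjacent to all used cuts of the other modes.
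- For $d=2$ and each $\{e,f\}\in X$ with $e$ in mode 1, make $f$ adjacent to all ancestors of $e$.

Let $B$ be the set of cliques of $G$, including the empty set and all single cuts.

**Step 2:** Visit the separating boxes in order of non-increasing size. On each box, replace the current subtensor by its mean-field approximation with respect to the components. This is the product of its marginals on the modes of each component, scaled to preserve the sum of the subtensor.

There are at most $|\Omega|^2$ boxes, so the number of operations is polynomial in the size of the tensor. The basis $B$ is contained in the bingo basis, so the Tucker rank bound is retained.

## 3 Theoretical Analysis

Throughout this section, $B$ is an arbitrary hierarchical basis. All proofs are in Appendix A.

### 3.1 Three necessary conditions for a closed formula

An *interval* is a nonempty set of consecutive cuts of one mode. Two intervals in different modes are *joined* if $G$ has an edge between them.

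**Proposition 1 (Necessary conditions).** *If $B$ is closed-form, then the following hold.*

- **(C1)** *For any pairwise joined intervals in distinct modes, some member of $B$ has a cut in each of them.*
- **(C2)** *There are no $t\ge4$ intervals in distinct modes whose joined pairs form exactly a cycle of length $t$.*
- **(C3)** *Let $e_1f_1$ and $e_2f_2$ be edges of $G$, with $e_1\ne e_2$ in one mode and $f_1\ne f_2$ in another. Then there is a third edge between the interval spanned by $e_1,e_2$ and the interval spanned by $f_1,f_2$.*

### 3.2 Local chordality

The three conditions combine into one. For $x\in\Omega$ and a cut $e$ of mode $k$, let $[e]_x$ be the interval of cuts crossed in moving from $x_k$ to the far side of $e$, including $e$ itself.

**Definition 1 (Local chordality).** Let $G_x$ be the graph on $V$ in which distinct cuts $e,f$ are adjacent if they have the same mode or if $[e]_x$ and $[f]_x$ are joined. We call $B$ *locally chordal* if it is the set of cliques of $G$ and every $G_x$ is chordal, that is, has no induced cycle of length at least four.

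**Proposition 2 (From intervals to chordal graphs).** *If (C1)–(C3) hold, then $B$ is locally chordal.*

We use the following standard facts [7]. A vertex set $S$, possibly empty, is a *minimal separator* if deleting it leaves at least two components in each of which every vertex of $S$ has a neighbor. Any two nonadjacent vertices are separated by a minimal separator. In a chordal graph, minimal separators are cliques. The maximal cliques of a chordal graph also have a *perfect order* $K_1,\dots,K_p$: with $H_j=K_1\cup\dots\cup K_j$, each $S_j=K_j\cap H_{j-1}$, $j\ge2$, is a minimal separator that separates $K_j\setminus S_j$ from $H_{j-1}\setminus S_j$.

For $W\subseteq V$, let $R_x(W)$ be the box of points that no cut of $W$ separates from $x$. For a box $R$, let $W(R)$ be the set of its non-inner cuts, and let $\mathcal P(R)$ be the sum of $\mathcal P$ over $R$.

**Proposition 3 (Conserved box sums).** *Let $B$ be locally chordal and let $x\in\Omega$.*

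*(a) The minimal separators of $G_x$ are exactly the sets $W(R)$ for separating boxes $R\ni x$. The components of $G_x-W(R)$ are those of $R$.*

*(b) If $W$ is a maximal clique or a minimal separator of $G_x$, then the indicator of $R_x(W)$ lies in $L_B$.*

### 3.3 Closed formulas as iterated mean-field approximation

**Theorem 1 (Characterization).** *For a hierarchical basis $B$, the following are equivalent.*

1. *$B$ is closed-form.*
2. *$B$ satisfies (C1)–(C3).*
3. *$B$ is locally chordal.*
4. *Step 2, applied with $B$, returns $\pi_B(\mathcal P)$ for every positive $\mathcal P$.*

*In this case, for each $x\in\Omega$ and each perfect order of the maximal cliques of $G_x$,*
$$\pi_B(\mathcal P)_x=\frac{\prod_{j=1}^p\mathcal P(R_x(K_j))}{\prod_{j=2}^p\mathcal P(R_x(S_j))}. \tag{2}$$

Hence the mechanism of LTR is complete once modes may be grouped: whenever a hierarchical basis has any rational formula, mean-field approximations on subtensors compute it.

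**Relationship to decomposable models.** If every $I_k=2$, then $G_x=G$, and Theorem 1 reduces to the classical link between chordality and rational maximum likelihood estimates [5, 6]. Equation (2) is the junction tree formula, with a tree that depends on the entry.

Log-linear parameters adapted to ordered levels were studied by Wermuth and Cox [8]. For matrices, our models are the weakened independence models of Carlini and Rapallo [9]. Duarte, Marigliano and Sturmfels [10] describe all discrete models with rational estimates algebraically, and Alexandr, Duarte and Vill [11] construct a context-specific family of decomposable models.

The closest precursor of Proposition 1 is the classification of quasi-independence models by Coons and Sullivant [12]. We take from them the idea of restricting to a face of the model, and the $3\times3$ obstruction behind (C3) is equivalent to their double square.

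### 3.4 The cost of the algorithm

**Proposition 4 (Upper bound).** *The basis of Step 1 is hierarchical and closed-form, and it contains $X$. It has $O(r\log r)$ many-body indices if $d=2$, and $O(r^{d-3/2}\log^3r)$ if $d\ge3$.*

For matrices, (C1) and (C2) hold trivially. Condition (C3) says that any two many-body indices in different rows and columns span a rectangle containing a third. Demaine et al. [13] call such point sets *arborally satisfied*, and prove that they are exactly the records of nodes touched over time by binary search tree executions. By Theorem 1, a matrix basis is therefore closed-form if and only if its many-body indices form such a record. The matrix case of Step 1 is the record of a static balanced tree.

### 3.5 Optimality of the exponent

A graph with $r$ edges has only $O(r^{d/2})$ cliques of size $d$. Filling in the existing cliques therefore cannot explain the exponent $d-3/2$ when $d\ge4$. The extra cost comes from (C2), since each forced chord creates new cycles.

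**Proposition 5 (Lower bound).** *Let $d\ge3$ and let $m\ge4$ be even. There is a set $X$ of two-element indices with*
$$\log_2|X|\le m^4+O(m^3\log m)$$
*such that every closed-form hierarchical basis containing $X$ has at least $\frac34\,2^{(d-3/2)m^4}$ indices of size $d$.*

The proof makes the interaction graph denser in rounds. In each round, (C2) shows that two disjoint pairs of modes cannot both fall behind. The pairs that fall behind thus form a star or a triangle, and they catch up when we merge neighboring cuts in their modes. The constant $3/2$ is the fractional vertex cover number of a triangle.

**Theorem 2 (The price of a closed formula).** *We have $N_2(r)=\Theta(r\log r)$. For every $d\ge3$, as $r\to\infty$,*
$$r^{d-3/2}\,2^{-O\left((\log r)^{3/4}\log\log r\right)}\ \le\ N_d(r)\ \le\ O\!\left(r^{d-3/2}\log^3r\right).$$

## 4 Conclusion

We have characterized the hierarchical bases whose $m$-projection is rational, and shown that iterated mean-field approximation handles all of them. The bingo rule can be improved by a factor of $\Theta(r/\log r)$ for matrices and $r^{3/2+o(1)}$ for higher-order tensors, and these factors are optimal in the worst case. It remains open whether non-hierarchical bases or formulas with radicals give a smaller exponent.

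## A Proofs of Propositions and Theorems

### A.1 Proof of Proposition 1

**Lemma 1.** *Let $B$ be closed-form, let $J=J_1\times\dots\times J_d\subseteq\Omega$ be nonempty, and let $\pi_J$ be the $m$-projection for the restricted space $L_B|_J$. If $\mathcal P(\lambda)$ is a positive tensor on $J$ that depends affinely on $\lambda$ in an open interval, then $\pi_J(\mathcal P(\lambda))$ is rational in $\lambda$.*

*Proof.* Choose a nonzero polynomial $D$ such that $F=D\pi_B$ has polynomial entries. Choose a positive tensor $\mathcal W$ at which the top-degree part of $D$ is nonzero. Extend $\mathcal P(\lambda)$ by zero outside $J$, and put $\mathcal Q^\varepsilon=\pi_B(\mathcal P(\lambda)+\varepsilon\mathcal W)$.

The space $L_B$ contains every function of a single coordinate, so (1) conserves all slice sums. Hence $\mathcal Q^\varepsilon=O(\varepsilon)$ outside $J$. By (1) again, the orthogonal projection $\mathcal E^\varepsilon$ of $\mathcal Q^\varepsilon|_J-\mathcal P(\lambda)$ onto $L_B|_J$ is $O(\varepsilon)$. Therefore, as $\varepsilon\downarrow0$,
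$$\mathcal Q^\varepsilon|_J=\pi_J(\mathcal P(\lambda)+\mathcal E^\varepsilon)\to\pi_J(\mathcal P(\lambda)).$$

The polynomial $D(\mathcal P(\lambda)+\varepsilon\mathcal W)$ is nonzero. Let $\varepsilon^aD_a(\lambda)$ be its lowest nonzero term in $\varepsilon$. Then $\varepsilon^{-a}F(\mathcal P(\lambda)+\varepsilon\mathcal W)|_J$ converges to $D_a(\lambda)\pi_J(\mathcal P(\lambda))$. The limit must be the coefficient of $\varepsilon^a$ in $F(\mathcal P(\lambda)+\varepsilon\mathcal W)|_J$, which is polynomial in $\lambda$. ∎

Suppose that one of (C1)–(C3) fails. We choose $J$ and $\mathcal P(\lambda)$, with $J_k=\{1\}$ in modes not involved, and put $\mathcal Q=\pi_J(\mathcal P(\lambda))$. In each case we find a quantity $s$, rational in $\lambda$ by Lemma 1, such that $\lambda=g(s)$ for a rational function $g$ of degree at least two. This is impossible, because degrees multiply under composition.

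The *ends* of the interval $\{(k,i):a<i\le a'\}$ are the indices $a$ and $a'$. Given $t$ intervals in distinct modes, take their ends as the sets $J_k$ and identify $J$ with $\{0,1\}^t$. Since $B$ is hierarchical, $L_B|_J$ is spanned by the monomials $\prod_{k\in T}z_k$ for which some member of $B$ meets all the intervals indexed by $T$.

*Failure of (C1).* Take a counterexample with $t$ minimal, so that $t\ge3$. Then $L_B|_J$ is spanned by all monomials except the one of degree $t$. Its orthogonal complement is spanned by $\chi(z)=(-1)^{\sum z_k}$. Let $\mathcal P(\lambda)$ equal $\lambda>0$ at $z=0$ and $1$ elsewhere. By (1), $\mathcal Q=\mathcal P+s\chi$ and $\langle\log\mathcal Q,\chi\rangle=0$. With $q=2^{t-1}$, this gives
$$\lambda=\frac{(1-s)^q}{(1+s)^{q-1}}-s.$$
The right side has a pole of order $q-1\ge3$.

*Failure of (C2).* Put $\sigma_k=2z_k-1$, numbered around the cycle. Then $L_B|_J$ is spanned by $1$, the $\sigma_k$, and the $\sigma_k\sigma_{k+1}$. Take $\mathcal P(\lambda)=1+\lambda\sum_k\sigma_k\sigma_{k+1}$ for $|\lambda|<1/t$. By uniqueness, $\mathcal Q$ is invariant under rotation and under $\sigma\mapsto-\sigma$. Thus $\mathcal Q(\sigma)=c\,s^{j(\sigma)}$, where $2j(\sigma)$ counts the sign changes around the cycle, and $s$ is a ratio of two entries of $\mathcal Q$.

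Let $Z(s)=\sum_j\binom t{2j}s^j$. The function $j(\sigma)$ lies in $L_B|_J$, so its mean is conserved. This gives
$$\lambda=1-\frac{4sZ'(s)}{tZ(s)}.$$
Since $Z(-\tan^2\alpha)=\cos(t\alpha)/\cos^t\alpha$ and $t\ge4$, the right side has distinct poles at $-\tan^2\frac{\pi}{2t}$ and $-\tan^2\frac{3\pi}{2t}$.

*Failure of (C3).* Split each of the two spanned intervals into two intervals, and take their three ends as $J_k$. The resulting $3\times3$ matrix has four contiguous $2\times2$ windows. Exactly two diagonally opposite windows correspond to joined intervals. The orthogonal complement of $L_B|_J$ is therefore spanned by the checkerboard sign patterns $\chi_1,\chi_2$ on the other two windows, each taken with $+1$ at the center.

Let $\mathcal P(\lambda)$ equal $\lambda>0$ at the center and $1$ elsewhere. By symmetry under a half turn, $\mathcal Q=\mathcal P+s(\chi_1+\chi_2)$. Equation (1) gives $(\lambda+2s)(1+s)=(1-s)^2$, that is,
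$$\lambda=\frac{1-4s-s^2}{1+s}.$$
The right side has degree two. ∎

### A.2 Proof of Proposition 2

Write $N_x[e]$ for the closed neighborhood of $e$ in $G_x$. By definition,
$$e'\in[e]_x\quad\Longrightarrow\quad N_x[e']\subseteq N_x[e]. \tag{3}$$
Condition (C1), applied to single cuts, shows that $B$ is the set of cliques of $G$.

Suppose that $G_x$ has an induced cycle $\Gamma$ of length at least four. Each mode is a clique of $G_x$, so it contributes at most two vertices to $\Gamma$. Two such vertices are consecutive on $\Gamma$, and by (3) they lie on opposite sides of $x$. Hence the union $A_k$ of the sets $[e]_x$, over the vertices $e$ of $\Gamma$ in mode $k$, is an interval. The joined pairs among the $A_k$ are obtained from $\Gamma$ by contracting its edges within modes. Let $t\ge2$ be the number of modes that occur.

- If $t\ge4$, this contradicts (C2).
- If $t=3$, then (C1) gives a triangle of $G$ meeting the three intervals. This yields a triangle in $\Gamma$, a contradiction.
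- If $t=2$, write $\Gamma=e_1e_2f_2f_1$ with $e_1,e_2$ in the same mode. Every edge of $G$ between the two intervals lies in $[e_1]_x\times[f_1]_x$ or in $[e_2]_x\times[f_2]_x$, and both kinds occur. Choose one of each kind so that the rectangle they span is minimal. A third edge in it would give a smaller rectangle, so (C3) fails. ∎

### A.3 Proof of Proposition 3

Let $W$ be a maximal clique or a minimal separator of $G_x$. Suppose that $e'\in W$ and $e'\in[e]_x$. Then $e\in W$ by (3). In the first case, this holds because $N_x[e]$ contains $W$. In the second, it holds because $N_x[e]$ meets two components of $G_x-W$. Consequently
$$W=W(R_x(W)). \tag{4}$$

*(a)* Let $R$ be any box containing $x$. If $e$ is inner, so is every cut of $[e]_x$. Hence the components of $G_x-W(R)$ are those of $R$.

Let $C$ be one of them. Each $e\in W(R)$ has a wall in $[e]_x$. By (3), every cut of $W(R)$ has a $G_x$-neighbor in $C$ if and only if every wall does. A wall in a mode of $C$ always does. For any other wall $e$, the cuts of $[e]_x\setminus\{e\}$ are inner and lie outside $C$, so they have no neighbor in $C$. Thus $e$ has a $G_x$-neighbor in $C$ exactly when it has a $G$-neighbor there.

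It follows that $W(R)$ is a minimal separator if and only if $R$ is separating. Together with (4), this proves (a).

*(b)* Put $R=R_x(W)$. We first show that $W$ is a clique of $G_y$ for every $y\in R$. For a minimal separator, this follows from (a) and the chordality of $G_y$.

Let $W$ be a maximal clique. It suffices to show that $W$ remains a maximal clique when $x$ moves to a neighboring point $y$ across a cut $u\notin W$, say of mode $k$. Adjacencies that involve $u$ or avoid mode $k$ are the same in $G_x$ and $G_y$. For $e$ in mode $k$, we have $[e]_x\subseteq[e]_y\cup\{u\}$. By maximality, some $g\in W$ is not adjacent to $u$, and $g$ lies outside mode $k$.

Suppose that $e,f\in W$ are nonadjacent in $G_y$. Exactly one of them, say $e$, has mode $k$. The inclusion above shows that $u$ is adjacent to $f$, and that $e$ is still adjacent to $g$ in $G_y$. Then $u,e,g,f$ is an induced four-cycle of $G_y$, a contradiction. So $W$ is a clique of $G_y$.

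A maximal clique $W'\supseteq W$ of $G_y$ omits $u$, because it contains $g$. The same argument with $x$ and $y$ exchanged makes $W'$ a clique of $G_x$, so $W'=W$.

Now take walls $e,f$ of $R$ in different modes, and a point $y\in R$ next to both. Then $[e]_y=\{e\}$ and $[f]_y=\{f\}$, so $ef$ is an edge of $G$. Every set of walls in distinct modes therefore belongs to $B$. Writing $R=\prod_k\{a_k,\dots,a'_k\}$, we have
$$\mathbf 1_R(z)=\prod_k\bigl(\mathbf 1[z_k\ge a_k]-\mathbf 1[z_k\ge a'_k+1]\bigr).$$
This expands into functions $\pm\phi_b$ indexed by such sets of walls. ∎

### A.4 Proof of Theorem 1

Propositions 1 and 2 give $1\Rightarrow2\Rightarrow3$. Step 2 is a fixed sequence of rational operations, so $4\Rightarrow1$. Assume that $B$ is locally chordal. We prove (2) and statement 4.

Say that a tensor *factorizes* on a box if it is a product of one function for each component, depending only on that component's modes. For $b\in B$, the inner cuts of $b$ are pairwise adjacent, and its other cuts contribute constant factors to $\phi_b$. Thus:

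$(*)$ On any box, $\phi_b$ depends only on the modes of one component.

**The formula.** Let $\mathcal Q=\pi_B(\mathcal P)$ and write $\mathcal Q[W]=\mathcal Q(R_x(W))$. By $(*)$, $\mathcal Q$ factorizes on $R_x(S_j)$. No component of this box meets both $K_j\setminus S_j$ and $H_{j-1}\setminus S_j$. Hence
$$\mathcal Q[H_j]\,\mathcal Q[S_j]=\mathcal Q[H_{j-1}]\,\mathcal Q[K_j].$$
Multiply these identities and use $\mathcal Q[H_p]=\mathcal Q[V]=\mathcal Q_x$. This gives (2) with $\mathcal Q$ in place of $\mathcal P$ on the right. By Proposition 3(b) and (1), these box sums are the same for $\mathcal Q$ and $\mathcal P$.

**Step 2 preserves earlier factorizations.** We argue by induction. Suppose that the tensor factorizes on all boxes visited before $R$, and let $R'$ be one of them. We may assume that there is a point $x\in R\cap R'$. The sets $S=W(R)$ and $S'=W(R')$ are minimal separators of $G_x$, and hence cliques. The visiting order gives $R'\not\subseteq R$, so $S\setminus S'$ is nonempty. It lies in a single component $C'$ of $R'$.

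For a component $D\ne C'$ of $R'$, a *$D$-fiber* is a subtensor of $R'$ obtained by fixing all coordinates outside the modes of $D$. It suffices to show, for each such $D$, that the $D$-fibers remain proportional to their common old profile.

Since $D$ avoids $S$, it lies in a component $C$ of $R$, and each $D$-fiber lies inside $R$ or is disjoint from it. A fiber disjoint from $R$ is unchanged. A fiber inside $R$ becomes proportional to a sum of parallel old fibers, obtained by varying within $R$ the coordinates of the components other than $C$. We check that all summands have the old profile.

- Suppose $C\ne D$. Then $C$ contains a neighbor of $D$ outside $D$, and this neighbor lies in $S'$. Since $S'$ is a clique, no other component of $R$ meets $S'$. All summands therefore lie in $R'$.
- Suppose $C=D$. Let $S''\subseteq S\cap S'$ be the set of neighbors of $D$ outside $D$. Every cut of $S''$ has a neighbor in $D$ and in a full component of $R$ other than $D$. So $S''$ is a minimal separator, with $D$ as a component. Its box contains $R\cup R'$ and was therefore visited before $R$. The factorization on that box gives all summands the old profile.

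**Step 2 reaches the projection.** The output $\mathcal Q$ factorizes on every separating box. Each operation preserves the marginals of the components, so by $(*)$ it preserves $\eta_b$ for $b\in B$.

If $b\notin B$, then $b$ contains cuts $e,f$ that are nonadjacent in $G$. The parameter $\theta_b$ is the iterated difference of $\log\mathcal Q$ across the cuts of $b$. It is thus a signed sum of mixed differences over $2\times2$ squares crossing $e$ and $f$. At a corner $x$ of such a square, $e$ and $f$ are nonadjacent in $G_x$, so some minimal separator $S$ separates them. The square lies in $R_x(S)$, and the factorization there makes its mixed difference zero. Hence $\theta_b=0$, and $\mathcal Q$ satisfies (1). ∎

### A.5 Proof of Proposition 4

By construction, $B$ is hierarchical and contains $X$. If an interval contains used cuts, then one of them is an ancestor of all the others. Call it the *top* of the interval.

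Let $d\ge3$. Replacing an endpoint of an edge by an ancestor gives another edge. Hence joined intervals have adjacent tops, which proves (C1).

In a cycle as in (C2), all intervals contain used cuts, and one lies in a mode $k\ge4$. That interval is joined to all the others, which is impossible.

For (C3), let $e$ be the top of the interval spanned by $e_1,e_2$. Both $ef_1$ and $ef_2$ are edges, and at least one differs from the two given edges. The same argument, with $e$ in mode 1, proves (C3) for $d=2$. Theorem 1 now shows that $B$ is closed-form.

For $d=2$, there are at most $rh$ edges. For $d\ge3$, each pair among the first three modes carries at most $rh^2$ edges. By the Loomis–Whitney inequality, the number of triangles on these modes is at most the square root of the product of the three edge counts. The number of many-body indices is therefore at most
$$\bigl(1+3r+3rh^2+(rh^2)^{3/2}\bigr)(r+1)^{d-3}=O(r^{d-3/2}\log^3r).\qquad∎$$

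### A.6 Proof of Proposition 5

**The prescribed parameters.** Put $n=m^3$ and $\tau=dm^2$. A *letter* is a string of $n$ bits, and a *word* is a sequence of at most $m$ letters. The distance between two words of equal length is the number of bits in which they differ. The distance between two pairs of words is the larger of the two coordinate distances.

Take $I_k=2^{mn}+1$, and label the cuts of each mode by the words of length $m$ in lexicographic order. A word of any length in mode $k$ stands for the interval of cuts having it as a prefix. It thus makes sense to say that two words in different modes are joined.

A *pattern of size $s$* for lengths $(\ell,\ell')$ is a matching with $s$ edges between the positions $[\ell]$ and $[\ell']$. A pair of words *follows* the pattern if the letters in matched positions are equal. A *random pair* for the pattern is uniformly distributed among the pairs that follow it.

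Let $X$ consist of all pairs of cuts, in any two distinct modes, that lie within distance $m\tau$ of a pair following some pattern of size $m-2$. There are at most $(m+1)^m$ such patterns, and each is followed by $2^{(m+2)n}$ pairs. Hence
$$|X|\le d^2(m+1)^m\,2^{(m+2)n}(m^4+1)^{2m\tau}=2^{m^4+O(m^3\log m)}.$$
Let $B\supseteq X$ be closed-form and hierarchical. By Proposition 1, it satisfies (C1) and (C2).

**Margins.** For words $u,w$ in distinct modes, let the *margin* $\rho(u,w)$ be the distance from $(u,w)$ to the nearest unjoined pair with the same modes and lengths, truncated at $m\tau$. If there is no unjoined pair, the margin is $m\tau$. It has two properties.

First, passing to prefixes cannot decrease the margin. Indeed, an unjoined pair near the prefixes can be extended by the deleted suffixes, which gives an unjoined pair equally near the original words.

Second, for a random pair of any pattern,
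$$\Pr\bigl[|\rho-\mathbb E\rho|\ge\tau\bigr]\le\frac1{2d^2}. \tag{5}$$
This is the standard concentration of the distance to a set. The pair is generated by at most $2m^4$ independent bits. Changing one of them changes at most one bit of each word, and so changes $\rho$ by at most one. The Efron–Stein inequality for bounded differences [15, Corollary 3.2] bounds the variance by a quarter of the number of bits, hence by $m^4/2$. Chebyshev's inequality gives (5).

**The induction.** We prove the following for $s=m-2,m-4,\dots,0$.

> $(\mathrm H_s)$ There are lengths $\ell_1,\dots,\ell_d$ with $s+2\le\ell_k\le m$ and $\sum_k(m-\ell_k)\le\frac32(m-2-s)$ such that, for all modes $k\ne l$ and every pattern of size $s$ for $(\ell_k,\ell_l)$, a random pair satisfies $\mathbb E\rho\ge(s+2)\tau$.

For $s=m-2$, take all $\ell_k=m$. By the definition of $X$, every pair that follows such a pattern has margin $m\tau$.

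Assume $(\mathrm H_s)$ with $s\ge2$. Call a pair of modes $\{k,l\}$ *weak* if some pattern of size $s-2$ for $(\ell_k,\ell_l)$ has $\mathbb E\rho<s\tau$.

*No two weak pairs are disjoint.* Suppose, after renaming modes, that $\{1,3\}$ and $\{2,4\}$ are weak, and fix a witnessing pattern for each. Generate words $u_1,\dots,u_4$ of lengths $\ell_1,\dots,\ell_4$ from independent uniform letters as follows.

1. Draw $s-2$ letters. Write the $j$th one at both ends of the $j$th edge of each of the two patterns.
2. For each of the pairs $12$, $23$, $34$, $41$, draw two letters and write them in unused positions of both words. There is room because $\ell_k\ge s+2$.
3. Fill all remaining positions with separate letters.

Then $(u_1,u_3)$ and $(u_2,u_4)$ are random pairs for the witnessing patterns. Each of the four other pairs is a random pair for a pattern of size $s$. By (5), with probability at least $1-6/(2d^2)>0$, all six margins differ from their means by less than $\tau$. For such an outcome,
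$$\rho(u_1,u_3),\ \rho(u_2,u_4)\ <\ (s+1)\tau\ <\ \rho(u_1,u_2),\ \rho(u_2,u_3),\ \rho(u_3,u_4),\ \rho(u_4,u_1).$$

Since $(s+1)\tau<m\tau$, there are unjoined pairs $(u'_1,u'_3)$ and $(u'_2,u'_4)$ with each $u'_k$ at distance less than $(s+1)\tau$ from $u_k$. The four other pairs of primed words are joined, because the corresponding margins exceed $(s+1)\tau$. This contradicts (C2).

*Repairing the weak pairs.* The edges of a graph with no two disjoint edges form a star, possibly empty, or a triangle. For a star, put $\delta_k=2$ at its center. For a triangle, put $\delta_k=1$ at its three vertices. Put $\delta_k=0$ elsewhere. Then $\sum_k\delta_k\le3$, and $\delta_k+\delta_l=2$ for every weak pair.

The lengths $\ell'_k=\ell_k-\delta_k$ satisfy the length conditions of $(\mathrm H_{s-2})$. Let $M$ be a pattern of size $s-2$ for $(\ell'_k,\ell'_l)$.

- If $\{k,l\}$ is not weak, regard $M$ as a pattern for $(\ell_k,\ell_l)$. Its expected margin is at least $s\tau$.
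- If $\{k,l\}$ is weak, extend $M$ by matching each of the two deleted positions to its own unmatched retained position in the other word. This is possible because $\ell'_k,\ell'_l\ge s$. The extended pattern has size $s$, so its expected margin is at least $(s+2)\tau$.

In both cases, the prefixes of lengths $(\ell'_k,\ell'_l)$ of the long random pair form a random pair for $M$. Passing to prefixes cannot decrease the margin, so $(\mathrm H_{s-2})$ holds.

**Counting parameters.** Take the lengths given by $(\mathrm H_0)$, and choose independent uniform words of these lengths in the $d$ modes. Each pair has expected margin at least $2\tau$. By (5), it has positive margin, and so is joined, with probability at least $1-1/(2d^2)$. Hence at least three quarters of all $d$-tuples of words are pairwise joined.

By (C1), each such tuple gives a member of $B$ with one cut in each of its intervals. Distinct words of equal length represent disjoint intervals, so these members are distinct. Since $\sum_k\ell_k\ge(d-\frac32)m$, their number is at least
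$$\tfrac34\,2^{n\sum_k\ell_k}\ge\tfrac34\,2^{(d-3/2)m^4}.\qquad∎$$

### A.7 Proof of Theorem 2

Proposition 4 gives both upper bounds.

For $d=2$, we use the following published result: if $r$ is a power of two, then every arborally satisfied superset of the $r$ points of the bit-reversal permutation has $\Omega(r\log r)$ points. This is Wilber's bound [14] in the geometric form of [13]. Take these points as $X$ on an $r\times r$ grid of cuts. Condition (C3) and the monotonicity of $N_2$ give $N_2(r)=\Omega(r\log r)$.

For $d\ge3$, choose $c$ such that Proposition 5 gives $\log_2|X|\le m^4+cm^3\log m$. For large $r$, let $m$ be the largest even integer for which this bound is at most $\log_2r$. By maximality,
$$m^4\ge\log_2r-O\bigl((\log r)^{3/4}\log\log r\bigr).$$
Substituting this into $N_d(r)\ge\frac34\,2^{(d-3/2)m^4}$ completes the proof. ∎
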